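# A Short Proof of Two-Timescale Convergence for Actor-Critic Fictitious Play

Claude

*Autonomous unpublished manuscript*

## Abstract

Perolat, Piot and Pietquin base their analysis of actor-critic fictitious play on a convergence theorem for two-timescale stochastic approximation with controlled Markov noise. We prove that theorem with three short lemmas, each applied once per timescale. Beyond calculus, they use only the Arzelà–Ascoli theorem and the convergence of $L^2$-bounded martingales. The statement is false on an infinite noise space unless a tightness condition is added, and we also prove it under such a condition. Finally, we derive the convergence of the algorithm in zero-sum and cooperative multistage games.

## 1 Introduction

In a bidding game such as Alesia, no position occurs twice. Perolat, Piot and Pietquin [15] proposed a way to learn such games in which a player sees only the state and her own actions and rewards. She keeps a quickly updated estimate of her action values (the critic) and a slowly updated strategy (the actor). The main theorem of [15], Theorem 1 there and here, says that a coupled recursion of this kind converges when two averaged differential equations are globally asymptotically stable.

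The usual route to such a theorem is long. One compares the iterates with an auxiliary solution by Gronwall's inequality, averages the noise in a space of measure-valued paths, and invokes a theorem on perturbed attractors. A second comparison argument then handles the slow timescale.

Our first contribution is a proof without these steps. We take a limit of the time-shifted iterates and compute its derivative directly. The noise enters the difference quotient through a single vector of visit frequencies, which must approach the invariant distribution. Stability is then used in a four-line argument about the past of the limit path. The proof uses no Lipschitz constant of the drifts or of the fast equilibrium, no mixing estimate and no Lyapunov function.

Our second contribution concerns the meaning of "discrete" noise in [15]. For a finite space, which is the case of the application, we prove the theorem exactly as stated. For an infinite space we give a counterexample and a corrected statement.

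Our third contribution is a complete derivation of the consequence for games. With logit choice, it covers every two-player zero-sum game and every cooperative game. With other choice functions, our cooperative result assumes finitely many equilibria, which is weaker than the uniqueness that Theorem 1 requires.

Sec. 2 reviews earlier work, and Secs. 3 and 4 give definitions. The proof of Theorem 1 consists of Lemma 1 in Sec. 5 and the first part of Sec. 6. The appendices contain the other two contributions.

## 2 Related Work

**Two Timescales with Markov Noise:** The theorem of [15] combines Borkar's two-timescale analysis [4] with his averaging theorem [5]. (We work from the main text of [15] and have not consulted its supplement.) The closest detailed proof we know is that of Karmakar and Bhatnagar [9]. It uses tracking estimates on each timescale, limits of measure-valued paths, and chain transitivity for differential inclusions. It is more general in several respects, allowing compact metric noise and several invariant distributions. Restricting it to finite noise simplifies the topology but leaves that sequence of reductions in place. Borkar [6] uses related tools to treat nonconvergent dynamics with irreducible Lipschitz kernels.

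**Other Methods:** The Poisson equation method [3] usually needs quantitative regularity in the parameter, whereas the kernel here is only uniformly continuous. Mahadevan et al. [14] also prove boundedness of the iterates, but their chain is not controlled by the iterates. Vidyasagar [16] gives a martingale proof with rates, under exponential stability and without controlled Markov noise.

**Borrowed Ideas:** Limits of shifted interpolations come from Kushner and Clark [10], and their treatment as a compact invariant set from Benaïm [2]. Lemma 1 is a form of a classical fact of topological dynamics. Identifying averaged noise through the invariance equation goes back at least to Kushner and Shwartz [11], and averaging over short windows is a standard device [12]. The martingale of Lemma 2 appears in [5, 9], and freezing the slow variable is from [4]. What we add is the direct differentiation in Lemma 3, under a subsequence hypothesis that fits both timescales, and its combination with Lemma 1.

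For games, backward induction is the approach of [15]. The Lyapunov functions are from [7, 8], and the level-crossing argument is an elementary case of the Lyapunov criterion in [2].

## 3 Background

**Stability:** A solution of an ODE is a locally absolutely continuous function that satisfies it almost everywhere. For a continuous vector field this is the classical notion. Uniqueness of solutions is not assumed. An equilibrium $e$ is *globally asymptotically stable* (GAS) if:

- every solution on $[0,\infty)$ tends to $e$;
- for each $\epsilon>0$ there is $\delta>0$ such that solutions starting within $\delta$ of $e$ stay within $\epsilon$ of $e$.

The remaining definitions, and Sec. 4, are needed only for the application.

**Multistage Games:** There are finitely many players, states and actions, with rewards $r^i(s,\boldsymbol a)$, transitions $p(s'|s,\boldsymbol a)$ and a discount $\gamma\in(0,1]$. The states are ordered so that each transition leads to a later state or to the terminal state $\Omega$. We discard states that cannot be reached from the initial state $\tilde s$. The values of a joint strategy $\pi$ are defined by $v^i_\pi(\Omega)=0$ and

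$$Q^i_\pi(s,a^i)=E\big[r^i(s,\boldsymbol a)+\gamma v^i_\pi(s')\big],\qquad v^i_\pi(s)=\pi^i(s)\cdot Q^i_\pi(s,\cdot),\tag{1}$$

where $\boldsymbol a^{-i}\sim\pi^{-i}(s)$ and $s'\sim p(\cdot|s,\boldsymbol a)$. The game is *cooperative* if all players have the same reward.

**Choice Functions:** Let $\sigma$ be strictly convex and differentiable on the relative interior of the simplex of actions. We assume that $\xi\cdot q-\sigma(\xi)$ attains its maximum $\sigma^*(q)$ over that set at a point $B(q)$, which depends continuously on $q$. Put $C(q)=B(q)\cdot q$. Logit choice, $B(q)(a)\propto e^{q(a)/\eta}$ with $\eta>0$, corresponds to $\sigma(\xi)=\eta\sum_a\xi(a)\ln\xi(a)$.

**Smooth Equilibria:** A joint strategy $\pi$ is a *smooth Nash equilibrium* if $\pi^i(s)=B(Q^i_\pi(s,\cdot))$ for all $i$ and $s$. In a normal form game, let $q^i(\xi)$ be the vector of player $i$'s payoffs against $\xi^{-i}$. The condition then reads $\xi^i=B(q^i(\xi))$ for all $i$.

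## 4 Actor-Critic Fictitious Play

At step $n$ the players draw their actions independently from $\pi^i_n(s_n)$ and observe $s'_n\sim p(\cdot|s_n,\boldsymbol a_n)$. They make the following updates and leave all other entries unchanged:

$$\begin{aligned}
\pi^i_{n+1}(s_n)&=(1-\beta_n)\,\pi^i_n(s_n)+\beta_nB(Q^i_n(s_n,\cdot)),\\
Q^i_{n+1}(s_n,a^i_n)&=(1-\alpha_n)\,Q^i_n(s_n,a^i_n)+\alpha_n\big(r^i(s_n,\boldsymbol a_n)+\gamma V^i_n(s'_n)\big).
\end{aligned}\tag{2}$$

Here $\beta_n\le1$ and $V^i_n(\Omega)=0$. The *control critic* uses $V^i_n(s)=C(Q^i_n(s,\cdot))$, and the *evaluation critic* uses $V^i_n(s)=\pi^i_n(s)\cdot Q^i_n(s,\cdot)$. Play continues from $s_{n+1}=s'_n$, or from $\tilde s$ if $s'_n=\Omega$.

## 5 Limit Paths in Continuous Time

Let $W:\mathbb R\to\mathbb R^m$ be bounded and uniformly continuous. A *limit path* of $W$ is a limit of translates $W(u_k+\cdot)$, with $u_k\to+\infty$, in the metrizable topology of locally uniform convergence on $\mathbb R$.

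By Arzelà–Ascoli, the translates of $W$ form a relatively compact set. Hence every sequence $u_k\to+\infty$ has a subsequence that produces a limit path, and the set $\mathcal L(W)$ of limit paths is compact and invariant under all translations. The cluster points of $W$ at $+\infty$ are exactly the values $w(0)$ with $w\in\mathcal L(W)$.

**Lemma 1.** *Let $\mathcal M\subset C(\mathbb R,\mathbb R^m)$ be a compact, translation-invariant set of solutions of an ODE with a GAS equilibrium $e$. Then $w(0)=e$ for every $w\in\mathcal M$.*

*Proof.* A subsequence of $w(\cdot-k)$, $k\in\mathbb N$, converges to some $v\in\mathcal M$. Every $v(t)$ lies in the closure of $w((-\infty,0])$, and therefore so does $e=\lim_{t\to\infty}v(t)$. Given $\epsilon>0$, take $\delta$ from the definition of stability. Some $t\le0$ has $\|w(t)-e\|<\delta$, so $\|w(0)-e\|\le\epsilon$. □

**Convergence in Stage Games:** A cooperative game can have several equilibria. For the application only, we therefore need a companion to Lemma 1.

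**Proposition 1.** *Consider a normal form game that is either two-player zero-sum, or cooperative with finitely many smooth equilibria. Let $W$ be a Lipschitz curve of mixed profiles whose cluster points at $+\infty$ are fully mixed. Suppose each limit path $\xi$ is differentiable and satisfies*

$$\dot\xi^i(t)=\lambda(t)\big[B(q^i(\xi(t)))-\xi^i(t)\big]\quad\text{for all } i,t,\tag{3}$$

*for some positive function $\lambda$. Then $W(t)$ converges to a smooth equilibrium.*

*Proof.* See Appendix B. □

## 6 Stochastic Approximation on Two Timescales

Consider the finite-dimensional recursion

$$x_{n+1}=x_n+\alpha_nf(x_n,y_n,Z_n),\qquad y_{n+1}=y_n+\beta_ng(x_n,y_n,Z_n),$$

where $Z_n$ takes values in a finite set $\mathcal Z$. Appendix A treats infinite $\mathcal Z$. Distributions are row vectors, $\delta_z$ is the point mass at $z$, and $\nu F=\sum_z\nu(z)F(z)$. The assumptions of [15] are the following.

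**A1.** $f$ and $g$ are continuous, and Lipschitz in $(x,y)$ uniformly in $z$.

**A2.** Given the history up to time $n$, the law of $Z_{n+1}$ is $\delta_{Z_n}P_{y_n}$. The stochastic matrix $P_y$ is uniformly continuous in $y$ and has a unique invariant distribution $d_y$.

**A3.** The sequences $\alpha_n$ and $\beta_n$ are positive, nonincreasing, square summable and not summable, and $\beta_n/\alpha_n\to0$.

**A4.** Almost surely, $(x_n,y_n)$ is bounded.

**A5.** For each $y$, the ODE $\dot x=d_yf(x,y,\cdot)$ has a GAS equilibrium $\mu(y)$, and $\mu$ is Lipschitz.

**A6.** The ODE $\dot y=d_y\,g(\mu(y),y,\cdot)$ has a GAS equilibrium $y^*$.

**Theorem 1.** *Under A1–A6, $(x_n,y_n)\to(\mu(y^*),y^*)$ almost surely.*

In the next two lemmas, $\tau_n$ stands for either $\alpha_n$ or $\beta_n$. The first lemma contains all the probability in the proof.

**Lemma 2.** *Suppose $Z_{n+1}$ has conditional law $\delta_{Z_n}P_n$, where $(P_n)$ is an adapted sequence of stochastic matrices. Then almost surely*

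$$\sum_n\tau_n\,\delta_{Z_n}(I-P_n)\quad\text{converges.}\tag{4}$$

*Proof.* Write the general term as

$$\tau_n(\delta_{Z_n}-\delta_{Z_{n+1}})+\tau_n(\delta_{Z_{n+1}}-\delta_{Z_n}P_n).$$

The first series converges by Dirichlet's test. In each coordinate, the partial sums of the second form a martingale with variance at most $\sum\tau_n^2<\infty$. □

Put $t_n=\tau_0+\dots+\tau_{n-1}$, and let $n(t)=n$ on $[t_n,t_{n+1})$. The *interpolation* of a sequence $(w_n)$ is the piecewise linear function $W$ with $W(t_n)=w_n$, extended by $w_0$ to negative times.

**Lemma 3.** *Let $w_{n+1}=w_n+\tau_nF_n(Z_n)$, with $(w_n)$ and $(F_n)$ bounded, and assume (4). Suppose that for each cluster point $c$ of $(w_n)$ there are $F^c$ and $P^c$ such that*

$$(F_n,P_n)\to(F^c,P^c)\quad\text{along every subsequence on which }w_n\to c,\tag{5}$$

*and that $P^c$ has a unique invariant distribution $d^c$. Then every limit path $w$ of the interpolation $W$ is differentiable, and $\dot w(t)=d^{w(t)}F^{w(t)}$ for all $t$.*

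*Proof.* For $u\ge0$ we have

$$W(u)=w_0+\int_0^uF_{n(t)}(Z_{n(t)})\,dt,\qquad\text{and we set}\qquad M(u)=\int_0^u\delta_{Z_{n(t)}}(I-P_{n(t)})\,dt .$$

Thus $W$ and its limit paths are Lipschitz, and $W(t)-w_{n(t)}\to0$. By (4), $M(u)$ converges as $u\to\infty$.

By translation invariance it suffices to differentiate at $0$. Let $c=w(0)$, and take any nonzero numbers $h_k\to0$. Since $w$ is a limit path and $M$ converges, we can choose $u_k\ge k+|h_k|$ with

$$\sup_{|t|\le|h_k|}\|W(u_k+t)-w(t)\|\le h_k^2,\qquad\|M(u_k+h_k)-M(u_k)\|\le h_k^2 .$$

On the window between $u_k$ and $u_k+h_k$, the iterate $w_{n(t)}$ tends uniformly to $c$ as $k\to\infty$. Hence $(F_{n(t)},P_{n(t)})$ tends uniformly to $(F^c,P^c)$ there, since a sequence of offending indices would contradict (5).

Let $\nu_k=h_k^{-1}\int_{u_k}^{u_k+h_k}\delta_{Z_{n(t)}}dt$ be the probability vector of visit frequencies in the window. Dividing the increments of $M$ and $W$ by $h_k$ gives

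$$\nu_k(I-P^c)=o(1),\qquad\frac{w(h_k)-w(0)}{h_k}=\nu_kF^c+o(1).$$

By the first relation, every cluster point of $(\nu_k)$ is invariant for $P^c$. The simplex is compact, so $\nu_k\to d^c$. The second relation now gives $\dot w(0)=d^cF^c$. □

*Proof of Theorem 1.* Set $P_n=P_{y_n}$. Fix an outcome for which the iterates are bounded and (4) holds for both step sizes.

*Fast timescale.* Apply Lemma 3 with

$$\tau_n=\alpha_n,\qquad w_n=(x_n,y_n),\qquad F_n=\Big(f(x_n,y_n,\cdot),\ \tfrac{\beta_n}{\alpha_n}\,g(x_n,y_n,\cdot)\Big).$$

Condition (5) holds by continuity, with $F^{(x,y)}=(f(x,y,\cdot),0)$ and $P^{(x,y)}=P_y$. So on each limit path $y$ is constant and $x(\cdot)$ solves the ODE of A5.

For fixed $y$, the set $\{x(\cdot):(x(\cdot),y)\in\mathcal L(W)\}$ is compact and translation invariant. By Lemma 1, every cluster point $(x,y)$ of the iterates satisfies $x=\mu(y)$. Since $(x_n)$ is bounded,

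$$x_n\to\mu(y)\quad\text{along every subsequence on which }y_n\to y.\tag{6}$$

*Slow timescale.* Apply Lemma 3 with

$$\tau_n=\beta_n,\qquad w_n=y_n,\qquad F_n=g(x_n,y_n,\cdot).$$

By (6), condition (5) holds with $F^y=g(\mu(y),y,\cdot)$ and $P^y=P_y$. So every limit path solves the ODE of A6. Lemma 1 gives $y_n\to y^*$, and (6) gives $x_n\to\mu(y^*)$. □

**Remark 1.** The Lipschitz conditions in A1 and A5 were not used. The chains $P_y$ may be periodic and may have transient states.

**Analysis of the Algorithm:** The same two applications of Lemma 3, followed by Proposition 1 at each state, give the result for games.

**Theorem 2.** *Run (2) with either critic and with step sizes satisfying A3. Suppose the game is two-player zero-sum, or cooperative with finitely many smooth Nash equilibria. Then almost surely $\pi_n$ converges to a smooth Nash equilibrium $\pi_*$, and $Q^i_n\to Q^i_{\pi_*}$ for each $i$.*

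*Proof.* See Appendix C. □

**Proposition 2.** *With logit choice, every multistage game has finitely many smooth Nash equilibria.*

*Proof.* See Appendix D. □

## 7 Conclusion

Theorem 1 follows from two observations. Visit frequencies over short windows satisfy the invariance equation in the limit, and a limit path has been arbitrarily close to the equilibrium in its past. Statement (6) is the only information that passes from one timescale to the other. The argument is qualitative and gives no rate of convergence.

## A Infinite Noise Spaces

**A Counterexample:** Take $\mathcal Z=\{0,1,2,\dots\}$. Let $0$ be absorbing, and let each $z\ge1$ move to $z+1$. The only invariant distribution is $\delta_0$. Put

$$f=\mathbf 1_{z\ne0}-x,\qquad g=\mathbf 1_{z\neq0}-y,\qquad x_0=y_0=Z_0=1.$$

For any admissible step sizes, A1–A6 hold with $\mu\equiv0$ and $y^*=0$. Yet $(x_n,y_n)=(1,1)$ for all $n$.

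**The Corrected Statement:** Escape to infinity must therefore be excluded, as it is by the tightness hypothesis of [5]. Let $m(z)=1+\|f(0,0,z)\|+\|g(0,0,z)\|$. For finite $K\subset\mathcal Z$, put

$$\epsilon(K)=\limsup_{u\to\infty}\int_u^{u+1}m(Z_{n(t)})\,\mathbf 1\{Z_{n(t)}\notin K\}\,dt.$$

**A7.** For both step sizes, $\inf_K\epsilon(K)=0$ almost surely.

This is automatic when $\mathcal Z$ is finite. *For countable $\mathcal Z$, Theorem 1 holds under A1–A7.*

*Proof.* Read (4) and (5) entry by entry. Only Lemma 3 needs a replacement: we must show that limit paths solve the averaged ODE. We use weak limits, as in [5].

By A1 and A4, $\|F_n(z)\|\le Lm(z)$ for some pathwise constant $L$. For $h\le1$ this gives

$$\limsup_{u\to\infty}\ \sup_{0\le t\le h}\|W(u+t)-W(u)\|\le L\big(h\max_Km+\epsilon(K)\big).$$

So $W$ is uniformly continuous, and $W(t)-w_{n(t)}\to0$.

Let $W(u_k+\cdot)\to w$. After a diagonal extraction, each function $t\mapsto\mathbf 1\{Z_{n(u_k+t)}=z\}$, taken to be zero for $t<-u_k$, has a weak-* limit $t\mapsto\rho_t(z)$ in $L^\infty(\mathbb R)$. We have $\rho_t\ge0$ and $\sum_z\rho_t(z)\le1$ almost everywhere. On every unit interval,

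$$\int\sum_{z\in K}\rho_t(z)\,dt\ge1-\epsilon(K),\qquad\int\sum_{z\notin K}m(z)\rho_t(z)\,dt\le\epsilon(K).$$

In particular $\rho_t$ is a probability distribution for almost every $t$.

By (5), each entry of $F_{n(u_k+t)}$ and $P_{n(u_k+t)}$ converges, pointwise in $t$ and boundedly, to the corresponding entry of $F^{w(t)}$ and $P^{w(t)}$. Split the increments of $W$, and of each coordinate of $M$, over $[u_k+a,u_k+b]$ according to the state $z$ of the chain. The finitely many terms with $z\in K$ pass to the limit. The others contribute $O(\epsilon(K))$, both in the limit superior and in the integrals below. By A7, for all $a<b$,

$$w(b)-w(a)=\int_a^b\rho_tF^{w(t)}dt,\qquad 0=\int_a^b\rho_t(I-P^{w(t)})\,dt.$$

The second identity gives $\rho_t=d^{w(t)}$ almost everywhere. The first then says that $w$ solves the averaged ODE. □

## B Proof of Proposition 1

Write $q^i=q^i(\xi)$ and $b^i=B(q^i)$, and let $\mathcal E$ be the set of smooth equilibria. In the zero-sum case, its elements are saddle points of the strictly concave-convex function $\xi^1\cdot q^1-\sigma(\xi^1)+\sigma(\xi^2)$, so there is at most one. Thus $\mathcal E$ is finite in both cases.

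On fully mixed profiles, the function

$$R(\xi)=\sum_i\big[\sigma^*(q^i)-\xi^i\cdot q^i+\sigma(\xi^i)\big]$$

is nonnegative and vanishes exactly on $\mathcal E$. We find a continuous function $\Phi$ such that, along (3),

$$\tfrac{d}{dt}\Phi(\xi)\ge\lambda R(\xi).\tag{7}$$

Both cases use the convexity inequality $\nabla\sigma(\xi^i)\cdot(b^i-\xi^i)\le\sigma(b^i)-\sigma(\xi^i)$.

*Cooperative case.* Let $\Phi$ be the common expected payoff minus $\sum_i\sigma(\xi^i)$. Then

$$\dot\Phi=\lambda\sum_i(q^i-\nabla\sigma(\xi^i))\cdot(b^i-\xi^i)\ge\lambda R.$$

*Zero-sum case.* Take $\Phi=-R$. We have $\nabla\sigma^*=B$, because $B$ is continuous and

$$B(q)\cdot(q'-q)\le\sigma^*(q')-\sigma^*(q)\le B(q')\cdot(q'-q).$$

With two players, $q^i$ is linear in $\xi$, so $\dot q^i=\lambda(q^i(b)-q^i)$. The zero-sum condition gives $\sum_i\xi^i\cdot q^i=\sum_ib^i\cdot q^i(b)=0$. Therefore $R=\sum_i[\sigma^*(q^i)+\sigma(\xi^i)]$, and

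$$\dot R=\lambda\sum_i\big[-b^i\cdot q^i+\nabla\sigma(\xi^i)\cdot(b^i-\xi^i)\big]\le-\lambda R.$$

*Convergence.* For large $t$, the curve $W$ stays in a compact set of fully mixed profiles, so $\varphi=\Phi\circ W$ is bounded and uniformly continuous. Suppose $\varphi$ does not converge. Choose levels

$$\liminf\varphi<\ell<\ell'<\limsup\varphi,\qquad \ell'\notin\Phi(\mathcal E).$$

Then $\varphi$ descends from $\ell'$ to $\ell$ at arbitrarily late times. Take a sequence of such descents tending to infinity, and let $u_k$ be the last time at level $\ell'$ in the $k$th one. By uniform continuity, there is $\delta>0$ with $\varphi\le\ell'$ on every $[u_k,u_k+\delta]$.

A limit path $\xi$ extracted from $(u_k)$ has $\Phi(\xi(0))=\ell'\ge\Phi(\xi(t))$ for $t\in[0,\delta]$. Since $\xi(0)\notin\mathcal E$, this contradicts (7).

Hence $\varphi$ converges, and $\Phi$ is constant on every limit path. By (7), all cluster points of $W$ lie in the finite set $\mathcal E$. They form a connected set, so $W$ converges. □

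## C Proof of Theorem 2

**Boundedness and Exploration:** We have $|V^i_n(s)|\le\max_a|Q^i_n(s,a)|$. Once $\alpha_n\le1$, each critic update is a convex combination of the old value and a target built from later states. Backward induction on the states shows that $(Q_n)$ is bounded. Hence all entries of $B(Q^i_n(s,\cdot))$ are at least some $\kappa>0$.

If $s$ is visited at time $j$, all entries of $\pi^i_n(s)$ are at least $\beta_j\kappa$ for every $n>j$. The state $\tilde s$ is visited infinitely often. By the conditional Borel–Cantelli lemma, this property passes almost surely from a state to each possible successor, and so to all states. Thus every cluster point of $(\pi_n)$ is fully mixed.

**The Noise:** Let $Z_n=(s_n,\boldsymbol a_n,s'_n)$, with values in the triples satisfying $p(s'|s,\boldsymbol a)>0$. Then (2) is a recursion of the form in Sec. 6, with $x=Q$, $y=\pi$ and continuous $f,g$.

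Let $P_\pi$ be the transition matrix of the triples under a fixed strategy $\pi$. Lemma 2 applies with $P_n=P_{\pi_{n+1}}$, which is adapted. The shift of index does not affect (5), because $\pi_{n+1}-\pi_n\to0$. For fully mixed $\pi$, the restarts make $P_\pi$ irreducible. Its invariant distribution has the form $d_\pi(s)\pi(\boldsymbol a|s)p(s'|s,\boldsymbol a)$, with $d_\pi(s)>0$.

**The Critic:** Apply Lemma 3 on the fast timescale. On each limit path, $\pi$ is constant and

$$\dot Q^i(s,a^i)=d_\pi(s)\,\pi^i(a^i|s)\Big(E\big[r^i(s,\boldsymbol a)+\gamma V^i(s')\big]-Q^i(s,a^i)\Big).$$

Here the expectation is as in (1), and $V$ is formed from $(Q,\pi)$ by the chosen critic. For a constant $k>0$, the only solution of $\dot q=k(b-q)$ that is bounded on $\mathbb R$ is $q\equiv b$. By backward induction on $s$, the path is therefore constant, and every cluster point $(Q,\pi)$ satisfies

$$Q^i(s,a^i)=E\big[r^i(s,\boldsymbol a)+\gamma V^i(s')\big].\tag{8}$$

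This backward recursion determines $Q$ as a function $\mu(\pi)$. So (6) holds.

**The Actor:** Apply Lemma 3 on the slow timescale. The limit paths of $(\pi_n)$ satisfy

$$\dot\pi^i(s)=d_\pi(s)\big[B(\mu^i(\pi)(s,\cdot))-\pi^i(s)\big].\tag{9}$$

Fix a state $s$. Assume inductively that at all later states $\pi_n$ converges to a strategy $\pi_*$ that satisfies the equilibrium condition there.

Every cluster point agrees with $\pi_*$ at those states, and there $C(Q^i_{\pi_*})=\pi^i_*\cdot Q^i_{\pi_*}$. For either critic, running (8) backward therefore gives $Q^i=Q^i_{\pi_*}$ and $V^i=v^i_{\pi_*}$ at all states after $s$. At $s$, equation (9) becomes (3), with $\lambda=d_\pi(s)$, for the normal form game

$$G^i(\boldsymbol a)=r^i(s,\boldsymbol a)+\gamma\sum_{s'}p(s'|s,\boldsymbol a)\,v^i_{\pi_*}(s').$$

This game is zero-sum or cooperative when the original game is. In the cooperative case it has finitely many smooth equilibria. Indeed, each one extends to a smooth Nash equilibrium of the whole game, by using $\pi_*$ at later states and Brouwer's theorem successively at earlier ones.

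Every limit path of the component $\pi_n(s)$ is, after a further extraction, a component of a limit path of $\pi_n$. So Proposition 1 applies and completes the induction. Finally, (6) gives $Q_n\to\mu(\pi_*)=Q_{\pi_*}$. □

## D Proof of Proposition 2

This appendix serves only to remove the finiteness hypothesis for logit choice. It uses two classical results.

- **Curve selection** [13]. If $u_0$ is a non-isolated point of a real analytic set $X$, there is a nonconstant analytic germ $u(t)$ with $u(0)=u_0$ and $u(t)\in X$ for small $t\ge0$.
- **Ax's theorem** [1]. Let $u_1,\dots,u_k$, with $k\ge1$, be analytic germs in one variable that are $\mathbb Q$-linearly independent modulo constants. Then $\mathbb C(u_1,\dots,u_k,e^{u_1},\dots,e^{u_k})$ has transcendence degree at least $k+1$ over $\mathbb C$.

By backward induction it suffices to treat a normal form game. The map $\xi\mapsto u=(q^i(\xi)/\eta)_i$ sends the smooth equilibria injectively into the set

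$$X=\{u:\ u=H(e^u)\}.$$

Here $e^u$ is taken coordinatewise, and $H$ is the rational map that normalizes each player's weights and then applies $q/\eta$. The set $X$ is real analytic, and it is compact because payoffs are bounded.

If $X$ were infinite, it would contain a nonconstant analytic germ $u(t)$. Among its coordinates, choose a maximal family $u_1,\dots,u_k$ that is $\mathbb Q$-linearly independent modulo constants. Then $k\ge1$.

Every coordinate $u_j$ is a constant plus a rational combination of this family. So every $e^{u_j}$ is algebraic over $\mathbb C(e^{u_1},\dots,e^{u_k})$. Since $u=H(e^u)$, every $u_j$ is algebraic over the same field. The transcendence degree in Ax's theorem is thus at most $k$, a contradiction. □
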